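# Proving Convergence of Semidefinite Invariant Synthesis by Bernstein Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cluster algorithm of Wu, Wang, Xue, Zhan, Zhi and Yang takes a polynomial loop and an invariant template, with variables and parameters in boxes. It solves a sequence of semidefinite programs to under-approximate the set of valid parameters. Its main guarantee applies when an associated value function vanishes only on a null set: the approximations then exhaust the valid set in volume, and are eventually non-empty if that set has an interior point. The known proof rests on Lasserre's approximation theorems and on Putinar's Positivstellensatz.

We give a short, self-contained proof that uses neither. We write down a nearly optimal solution, the Bernstein polynomial of a penalized maximum, and one identity supplies all of its sum-of-squares certificates. We read the loop exit condition as a non-strict inequality, as the algorithm encodes it, and we let the programs be solved to a tolerance tending to zero. Examples show that neither convention can be dropped.

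## 1 Introduction

To prove a loop partially correct, one looks for an inductive invariant: a set of states that contains the precondition, is preserved by the body, and implies the postcondition on exit. Template-based methods seek it in the form $\{x \mid I(a,x)\le 0\}$, where $I$ is a polynomial with unknown parameters $a$. Describing the set $R$ of all parameters that work is the *strong invariant synthesis problem*.

Wu et al. [15] write $R=\{J\le 0\}$, where $J(a)$ is the worst violation of the invariant conditions. Their Cluster algorithm uses semidefinite programming (SDP) to compute polynomials $h_d\ge J$ of increasing degree, and returns the sets $R_d=\{h_d\le 0\}$. Their main result [15, Sect. 3.3] has three parts.

- **Soundness:** $R_d\subseteq R$.
- **Convergence:** if $\{J=0\}$ is a null set, the volume of $R\setminus R_d$ tends to zero.
- **Semi-completeness:** if, in addition, $R$ has an interior point, then $R_d\neq\emptyset$ for large $d$.

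The last two parts are derived from theorems of Lasserre [8, 9]. The shortest complete argument that we know has two independent stages. The first finds a polynomial just above $J$, using semicontinuity, Baire's monotone approximation theorem and the Stone–Weierstrass theorem. The second finds sum-of-squares (SOS) certificates for that polynomial, using Putinar's Positivstellensatz [11].

*Contributions.* We replace both stages by one construction. We add a polynomial penalty to each invariant condition, take the maximum over the program variables, and apply the Bernstein operator. The result is nearly optimal, and identity (5) below shows that it is feasible. Only compactness and basic integration are assumed. In particular, no Positivstellensatz is quoted. The penalty and the operator are classical, and Sect. 5 gives their sources.

The statement in [15] needs one correction. Its valid set uses the strict exit condition $g>0$, while its SDP encodes $g\ge 0$. With this mismatch, convergence and semi-completeness are false as printed (Example 1). We prove them with $g\ge0$ throughout, and Proposition 1 shows what holds for the strict reading. We also take "solving" an SDP to mean solving it to a vanishing tolerance, because minimizers need not exist (Example 2). Exact minimizers are covered whenever they do exist.

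*Structure.* Sect. 2 recalls the problem and the algorithm. Sect. 3 contains the whole proof. Sect. 4 treats extensions and the two conventions, Sect. 5 discusses earlier work, and Sect. 6 concludes.

## 2 Preliminaries

*Basic Notations.* Parameters $a$ range over $C_a=[-1,1]^{n'}$ and program variables $x$ over $C_x=[-1,1]^n$. Other boxes reduce to these by an affine change in each coordinate. We write $z=(a,x)=(z_1,\dots,z_N)$ and $C=C_a\times C_x$. The Lebesgue measure $\mu$ on $C_a$ is normalized to mass one, and $\int$ means integration against $\mu$.

For $f\in\mathbb R[z]$, let $\|f\|$ be the sum of the absolute values of its coefficients, so that $\|ff'\|\le\|f\|\,\|f'\|$. Let $\Sigma$ be the set of SOS polynomials and $\overline\Sigma$ its closure in $\mathbb R[z]$ under this norm. Since $\Sigma$ is closed under sums and products, so is $\overline\Sigma$.

### 2.1 Problem Formulation

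The program has precondition $q_{pre}(x)\le0$ and postcondition $q_{post}(x)\le0$. While $g(x)\le0$, it chooses a branch $j\in\{1,\dots,k\}$ with $c_j(x)\le0$ and executes $x\gets f_j(x)$. All of these data are polynomial.

For a template $I\in\mathbb R[a,x]$, each invariant condition has the form

$$\forall x\in C_x.\quad \bigwedge_{p\in P_i}p(a,x)\ge0\ \Longrightarrow\ l_i(a,x)\le0, \tag{1}$$

with the following data.

| $i$ | Condition | $P_i$ | $l_i$ |
|---|---|---|---|
| $0$ | trivial | $\emptyset$ | $-1$ |
| $1$ | initial | $\{-q_{pre}\}$ | $I(a,x)$ |
| $j+1$ | branch $j$ | $\{-I,-g,-c_j\}$ | $I(a,f_j(x))$ |
| $k+2$ | exit | $\{-I,\ g\}$ | $q_{post}(x)$ |

Put $K_i=\{z\in C\mid p(z)\ge0\text{ for all }p\in P_i\}$ and

$$J(a)=\max\{\,l_i(a,x)\mid 0\le i\le k+2,\ (a,x)\in K_i\,\}.$$

Row $0$ ensures $J\ge-1$. The *valid set* $R=\{a\in C_a\mid J(a)\le0\}$ consists of the parameters that satisfy (1) for all $i$. The template is *robust* if $R$ has an interior point.

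### 2.2 SOS Relaxations and the Cluster Algorithm

Let $Q_i$ be the convex cone of polynomials of the form

$$\sigma_0+\sum_{j=1}^N\sigma_j\,(1-z_j^2)+\sum_{p\in P_i}\sigma_p\,p,\qquad\text{with every }\sigma\in\Sigma. \tag{2}$$

Note that $Q_0\subseteq Q_i$. At step $d$, the algorithm solves the SDP

$$\rho_d=\inf\Big\{\int h\ \Big|\ h\in\mathbb R[a],\ \deg h\le d,\ h-l_i\in Q_i\text{ for all }i\Big\}, \tag{3}$$

where every summand of (2) must have degree at most $\Delta_d$. Here $\Delta_d$ is the least even number that bounds $d$ and the degrees of the data. The proof uses only that $\Delta_d\to\infty$.

If (3) is feasible, the algorithm takes a feasible $h_d$ with $\int h_d\le\rho_d+\eta_d$, where the tolerances $\eta_d\ge0$ tend to zero. Otherwise it takes $h_d=1$. Its output is $R_d=\{a\in C_a\mid h_d(a)\le0\}$.

## 3 Constructing Certificates From Bernstein Polynomials

We prepare three short lemmas and then combine them.

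### 3.1 Approximate Sums of Squares

**Lemma 1.**

(a) $1\pm z_j\in\overline\Sigma$ for every $j$.

(b) If $f\in\overline\Sigma$ and $e\in\mathbb R[z]$ has $\|e\|<\varepsilon$, then $f+e+\varepsilon\in Q_0$.

*Proof.* Let $u$ be a monomial or its negative. Both parts come from

$$1-u=\tfrac12(1-u)^2+\tfrac12(1-u^2). \tag{4}$$

(a) Applying (4) to $u,u^2,u^4,\dots$ gives $1-u\in\Sigma+2^{-t}(1-u^{2^t})$ for every $t$. The remainder has norm at most $2^{1-t}$, so $1-u\in\overline\Sigma$.

(b) From $1-(z_ju)^2=(1-u^2)+u^2(1-z_j^2)$, induction on the degree gives $1-u^2\in Q_0$. By (4), $1-u\in Q_0$. Summing over the terms of any polynomial $w$ yields $\|w\|+w\in Q_0$. Now choose $\sigma\in\Sigma$ so close to $f$ that $w=f+e-\sigma$ has norm below $\varepsilon$. Then $f+e+\varepsilon=\sigma+(\varepsilon+w)\in Q_0$. ∎

### 3.2 Bernstein Operator

For a sign matrix $\xi\in\{\pm1\}^{N\times m}$, let $\bar\xi\in C$ be the vector of its row averages. The $m$th Bernstein polynomial of a function $\psi:C\to\mathbb R$ is

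$$B_m\psi(z)=\sum_{\xi}\psi(\bar\xi)\prod_{j=1}^N\prod_{s=1}^m\frac{1+\xi_{js}z_j}{2}.$$

For $z\in C$, this is the expectation $\mathbb E\,\psi(\bar\xi)$ when the signs are independent and $\mathbb E\,\xi_{js}=z_j$. The operator $B_m$ is linear.

**Lemma 2.**

(a) If $\psi\ge0$ on $C$, then $B_m\psi\in\overline\Sigma$.

(b) If $F$ is a polynomial, then $\|B_mF-F\|\to0$ as $m\to\infty$.

(c) If $\varphi$ is a continuous function of $a$ alone, then $B_m\varphi\in\mathbb R[a]$ and $\int B_m\varphi\to\int\varphi$.

*Proof.* (a) By Lemma 1(a), every product in the definition lies in $\overline\Sigma$.

(b) It suffices to treat $F=z_{j_1}\cdots z_{j_t}$. Then $B_mF$ is the average of $\mathbb E[\xi_{j_1s_1}\cdots\xi_{j_ts_t}]$ over all tuples $(s_1,\dots,s_t)\in\{1,\dots,m\}^t$. By independence and $\xi_{js}^2=1$, each expectation is a monomial in $z$. It equals $F$ when $s_1,\dots,s_t$ are distinct. The proportion of other tuples is at most $\binom t2/m$, so $\|B_mF-F\|\le t(t-1)/m$.

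(c) The rows belonging to $x$ sum out, so $B_m\varphi\in\mathbb R[a]$. The row of $a_j$ has exactly $\nu$ plus signs with probability $\binom m\nu\theta^\nu(1-\theta)^{m-\nu}$, where $\theta=(1+a_j)/2$. By the beta integral, this probability has mean $1/(m+1)$ over $\theta\in[0,1]$. Hence $\int B_m\varphi$ is the average of $\varphi$ over the grid $\{-1,-1+\frac2m,\dots,1\}^{n'}$, which is a Riemann sum for $\int\varphi$. ∎

### 3.3 Penalized Maximum

Dividing a polynomial $p\in P_i$ by a positive constant changes neither $K_i$ nor (3). We may therefore assume that every such $p$ satisfies $p\le1$ on $C$. For integers $r\ge1$, define

$$F_{i,r}=l_i+\sum_{p\in P_i}(1-p)^{2r}p,\qquad\quad \varphi_r(a)=\max_i\ \max_{x\in C_x}F_{i,r}(a,x).$$

Each $\varphi_r$ is continuous, because the $F_{i,r}$ are uniformly continuous on $C$.

**Lemma 3.** As $r\to\infty$, the functions $\varphi_r$ decrease pointwise to $J$. In particular, $J$ is bounded and measurable.

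*Proof.* The sequence $(1-t)^{2r}t$ decreases to $0$ for $0\le t\le1$, and to $-\infty$ for $t<0$. So $F_{i,r}$ decreases to $l_i$ on $K_i$, and to $-\infty$ on $C\setminus K_i$. Hence, for fixed $a$, the values $\varphi_r(a)$ decrease to some $c\ge J(a)$.

The sets $\{(i,x)\mid x\in C_x,\ F_{i,r}(a,x)\ge c\}$ are non-empty, compact and nested, so they have a common point $(i,x)$. At this point $(a,x)\in K_i$ and $l_i(a,x)\ge c$. Thus $J(a)\ge c$. ∎

### 3.4 Soundness, Convergence, and Semi-Completeness

**Theorem 1 (Soundness).** Every feasible $h$ in (3) satisfies $h\ge J$ on $C_a$. Hence $R_d\subseteq R$ for all $d$.

*Proof.* Every polynomial of the form (2) is non-negative on $K_i$, so $h\ge l_i$ there. If (3) is infeasible, then $R_d=\emptyset$. ∎

**Theorem 2 (Convergence).** Program (3) is feasible for all large $d$, and

$$\int|h_d-J|\to0,\qquad\quad \mu\big(\{J<0\}\setminus R_d\big)\to0.$$

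In particular, if $\mu\{J=0\}=0$, then $\mu(R\setminus R_d)\to0$.

*Proof.* Let $\varepsilon>0$. By Lemma 3 and monotone convergence, fix $r$ with $\int\varphi_r<\int J+\varepsilon$. By Lemma 2(b,c), fix $m$ such that $\|B_mF_{i,r}-F_{i,r}\|<\varepsilon$ for all $i$ and $\int B_m\varphi_r<\int J+\varepsilon$. Set

$$h=B_m\varphi_r+\varepsilon\ \in\ \mathbb R[a].$$

For every $i$, linearity of $B_m$ gives

$$h-l_i=\Big[B_m(\varphi_r-F_{i,r})+(B_mF_{i,r}-F_{i,r})+\varepsilon\Big]+\sum_{p\in P_i}(1-p)^{2r}p. \tag{5}$$

Since $\varphi_r\ge F_{i,r}$ on $C$, the first term lies in $\overline\Sigma$ by Lemma 2(a). The bracket therefore lies in $Q_0$ by Lemma 1(b). Each $(1-p)^{2r}$ is a square, so $h-l_i\in Q_i$.

The polynomial $h$ and its finitely many certificates meet the degree bounds of (3) once $d$ is large. For such $d$, Theorem 1 gives

$$\int|h_d-J|=\int(h_d-J)\le\int(h-J)+\eta_d<2\varepsilon+\eta_d.$$

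This proves the first limit.

For the second, let $\delta>0$. A point outside $R_d$ with $J\le-\delta$ has $h_d-J>\delta$. By Markov's inequality,

$$\mu\big(\{J<0\}\setminus R_d\big)\le\mu\{-\delta<J<0\}+\frac1\delta\int|h_d-J|.$$

Let $d\to\infty$, and then $\delta\to0$. ∎

**Theorem 3 (Semi-Completeness).** If $\mu\{J=0\}=0$ and the template is robust, then $R_d\ne\emptyset$ for all large $d$.

*Proof.* By Theorems 1 and 2, $\mu(R_d)\to\mu(R)$. Robustness gives $\mu(R)>0$. ∎

## 4 Extensions and Limits of the Guarantees

### 4.1 Other Programs and Templates

Sect. 3 applies to any finite list of pairs $(P_i,l_i)$ that includes $(\emptyset,-1)$. It therefore covers nested loops and templates that are conjunctions of inequalities. It also covers vector-valued tests: their components are added to the sets $P_i$, and the exit row is repeated for each component of $g$ paired with each component of $q_{post}$.

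**Remark 1.** In this generality, Theorem 3 contains Putinar's theorem for systems that include the box constraints. Suppose $f\in\mathbb R[x]$ is positive on the subset of $C_x$ defined by a finite set $P\subset\mathbb R[x]$. Use the pairs $(\emptyset,-1)$ and $(P,-f)$ with one dummy parameter. Then $J$ is a negative constant, so $h_d(a_0)\le0$ for some $d$ and some $a_0\in C_a$. Substituting $a=a_0$ in $h_d+f\in Q_1$ and adding $-h_d(a_0)$ gives a certificate for $f$. Quoting Putinar's theorem would thus have assumed a special case of the result.

### 4.2 Strict Exit Condition

Let $J^\circ$ and $R^\circ=\{J^\circ\le0\}$ be defined with $g>0$ in the exit row, as printed in [15]. The function $J^\circ$ is measurable, since it is the supremum of the functions $J$ obtained with $g-1/t$ in that row, for $t=1,2,\dots$. Clearly $J^\circ\le J$, so $R_d\subseteq R\subseteq R^\circ$ and soundness is unaffected. The other two guarantees can fail.

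**Example 1.** Let $n=n'=k=1$ and

$$I=a-2,\quad q_{pre}=c_1=-1,\quad f_1=x,\quad g=-x^2,\quad q_{post}=1.$$

The loop never exits, and $J^\circ\equiv-1$. So $R^\circ=C_a$ and $\{J^\circ=0\}$ is empty. However, $x=0$ satisfies $I\le0$ and $g\ge0$, so $J\equiv1$. By Theorem 1, every $R_d$ is empty.

The volume lost in this way can be identified.

**Proposition 1.** Let $Z=R^\circ\cap\{J\ge0\}$. Then $\limsup_d\mu(R^\circ\setminus R_d)\le\mu(Z)$. Unless $J=0$ almost everywhere, $\mu(R^\circ\setminus R_d)\to\mu(Z)$.

*Proof.* The set $R^\circ$ is the disjoint union of $\{J<0\}$ and $Z$, so Theorem 2 gives the first claim. If $J$ is not almost everywhere zero, Theorem 2 shows that $h_d$ is a feasible non-zero polynomial for large $d$. Its zero set is then null. On $Z\cap R_d$ we have $0\le J\le h_d\le0$, so $\mu(Z\cap R_d)=0$. ∎

Thus convergence to $R^\circ$ holds when $\mu(Z)=0$. Outside the degenerate case $J=0$ almost everywhere, it holds only then. If $J=J^\circ$ almost everywhere, then $\mu(Z)=\mu\{J^\circ=0\}$, and the printed convergence and semi-completeness statements follow word for word.

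### 4.3 Unattained Infima

**Example 2.** Let $n=n'=k=1$ and

$$I=x-\tfrac12,\quad q_{pre}=x^2,\quad g=c_1=f_1=q_{post}=-1.$$

Here $J=J^\circ\equiv-\frac12$. For $\varepsilon>0$, the identity $\varepsilon-x=\frac1{4\varepsilon}(x-2\varepsilon)^2+\frac1{4\varepsilon}(-x^2)$ makes $h=-\frac12+\varepsilon$ feasible. So $\rho_d=-\frac12$ for all $d$.

A minimizer would have to be $h\equiv-\frac12$, which requires

$$-x=\sigma_0+\sigma_1(1-a^2)+\sigma_2(1-x^2)-\sigma_3x^2 .$$

Then $\sigma_0,\sigma_1,\sigma_2$ vanish at the origin. Being SOS, they vanish there to second order, so the right side has no linear term, a contradiction. An algorithm that accepted only exact minimizers would return $\emptyset$ at every step.

## 5 Related Work

*Sets Defined with Quantifiers.* The algorithm and its three guarantees are due to Wu et al. [15]. The method of minimizing the integral of a certified upper bound goes back to Lasserre [8, 9] and to Henrion and Lasserre [6]. Our passage from $L^1$ convergence to convergence in volume is the argument of [9, Thm. 3], phrased with Markov's inequality. Nearly optimal solutions are already used in [8].

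Comparison with [9]: The SDP convergence theorem there, Theorem 5, treats a single implication. It assumes that the constraint set has non-empty interior and a non-empty fibre over every parameter. Its proof uses Slater's condition and SDP duality, and then refers to [8]. Sect. 3 treats several implications at once and needs neither assumption.

*Proofs of the Positivstellensatz.* Putinar's proof [11] is functional-analytic, and an algebraic proof is given in [10]. The elementary proofs closest to ours are those of Schweighofer [13] and Averkov [1]. They remove the constraints with a penalty and then use Pólya's theorem, in Averkov's case through Handelman's theorem and Farkas' lemma. The penalty $(1-p)^{2r}p$ is Schweighofer's; see also [1, Lem. 7].

Comparison with [1, 13]: Combining these proofs with the approximation argument of [9] gives the four steps below, each with its own tool. Our contribution is to maximize the penalized polynomial over $x$ and apply the same operator to the maximum and to the polynomial. The penalty then performs two of the steps, and the operator performs the other two.

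| Step | Known route | This paper |
|---|---|---|
| Continuous functions above $J$ | Semicontinuity and Baire's theorem | Penalty |
| Removal of the constraints | A separate penalty lemma | The same penalty |
| A polynomial above $J$ | Stone–Weierstrass theorem | $B_m$ |
| Certificate for what remains | Pólya's or Handelman's theorem | The same $B_m$ |

*Approximation by Sums of Squares.* The operator $B_m$ and its probabilistic reading are Bernstein's [3]. De Klerk and Laurent [4] use it to build certificates on the cube. Lemma 1(b) is a standard estimate; see [1, Lem. 6], or [16, Lem. 3.1] for the same identities. The halving recursion in Lemma 1(a) appears in the proof of [12, Prop. 3.5].

Parts (a) and (b) of Lemma 2 together reprove a theorem of Berg, Christensen and Ressel [2]: polynomials that are non-negative on the cube lie in $\overline\Sigma$. Kurdyka and Spodzieja [7] combine such density results with a penalty. Gribling, de Klerk and Vera [5] obtain quantitative density results from squared kernels.

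## 6 Conclusions and Future Work

With the closed exit condition and a vanishing solver tolerance, the guarantees of the Cluster algorithm follow from one explicit feasible polynomial, $B_m\varphi_r+\varepsilon$. The proof is qualitative and makes no attempt to keep degrees small. Sharp degree bounds for Putinar certificates have recently been obtained in [16] and announced in [14]. It would be interesting to find the best rate for $\mu(R\setminus R_d)$, where the degree of the certified polynomial grows as well.

## References

Statement numbers refer to the arXiv versions where these are listed.

[1] G. Averkov. Constructive proofs of some Positivstellensätze for compact semialgebraic subsets of $\mathbb R^d$. *J. Optim. Theory Appl.* 158 (2013). arXiv:1201.4066.

[2] C. Berg, J. P. R. Christensen, and P. Ressel. Positive definite functions on abelian semigroups. *Math. Ann.* 223 (1976).

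[3] S. Bernstein. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Comm. Soc. Math. Kharkov* 13 (1912).

[4] E. de Klerk and M. Laurent. Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube. *SIAM J. Optim.* 20 (2010).

[5] S. Gribling, E. de Klerk, and J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496 (2026).

[6] D. Henrion and J. B. Lasserre. Inner approximations for polynomial matrix inequalities and robust stability regions. *IEEE Trans. Automat. Control* 57 (2012).

[7] K. Kurdyka and S. Spodzieja. Convexifying positive polynomials and sums of squares approximation. *SIAM J. Optim.* 25 (2015). arXiv:1507.06191.

[8] J. B. Lasserre. A "joint+marginal" approach to parametric polynomial optimization. *SIAM J. Optim.* 20 (2010). arXiv:0905.2497.

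[9] J. B. Lasserre. Tractable approximations of sets defined with quantifiers. *Math. Program.* 151 (2015). arXiv:1410.7187.

[10] M. Marshall. *Positive Polynomials and Sums of Squares.* Mathematical Surveys and Monographs 146, AMS, 2008.

[11] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42 (1993).

[12] K. Schmüdgen and M. Schötz. Positivstellensätze for semirings. arXiv:2207.02748 (2022).

[13] M. Schweighofer. Optimization of polynomials on compact semialgebraic sets. *SIAM J. Optim.* 15 (2005).

[14] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026).

[15] H. Wu, Q. Wang, B. Xue, N. Zhan, L. Zhi, and Z.-H. Yang. Synthesizing invariants for polynomial programs by semidefinite programming. *ACM Trans. Program. Lang. Syst.* (2025). arXiv:2310.11133.

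[16] Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976 (2026).
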